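# Feasible approximate Pontryagin extremals of smooth path-constrained dynamic programs from a Slater point, with a sharp bound on the number of control pieces

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dynamic optimization; Path constraints; Pontryagin principle; Finite termination; Switching times

## Abstract

An algorithm is presented for dynamic programs with inequality path constraints on the states and with controls taking values in an arbitrary compact set. No control parameterization is fixed in advance. For continuously differentiable data with known bounds and a strictly feasible starting point, the algorithm stops after finitely many iterations. It returns a piecewise constant control that satisfies the path constraints at all times, and the normal form of Pontryagin's principle up to a stationarity tolerance $\epsilon_{\rm stat}$ and an activity tolerance $\epsilon_{\rm act}$. No constraint qualification or multiplier bound is assumed; integration and minimization of the Hamiltonian are taken to be exact. This extends the finite-dimensional theorem of Fu, Faust, Chachuat, and Mitsos (2015).

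Suppose in addition that the first derivatives are Lipschitz, the vector field has three bounded state derivatives, and the starting point has margin at least $\epsilon_{\rm act}$. Then, for fixed state dimension, the returned control has $O(\epsilon_{\rm act}^{-1}\epsilon_{\rm stat}^{-1/2})$ pieces. A case study shows that this order is optimal in the worst case, even for box-constrained controls.

## 1. Introduction

Path constraints in dynamic optimization express limits that must hold at every instant. Direct methods usually fix a finite parameterization of the control and impose the constraints at finitely many times. The computed control may then violate the constraints between those times, and it may be stationary only because the parameterization is too coarse.

Fu, Faust, Chachuat, and Mitsos (2015) addressed the first difficulty by adapting the right-hand-side restriction of Mitsos (2011). Their Theorem 1 gives finite termination at a feasible approximate KKT point of the parameterized problem. It assumes a Slater point that is itself approximately KKT, a local solver that finds a KKT point of every feasible nonconvex subproblem, and uniformly bounded multipliers. Weakening the solver assumption and removing the parameterization are both left open there. Later work changed how the path constraints are sampled or bounded (Faust, Fu, Chachuat, & Mitsos, 2016; Fu & Tian, 2021; Schultz, Hannemann-Tamás, & Mitsos, 2020) and treated switched systems (Fu & Zhang, 2022). Recent complexity results for related nonconvex programs give approximate KKT points under a regularity condition (Melcher & Yazdandoost Hamedani, 2026) or approximate Fritz John points (Li & Milz, 2026).

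The second difficulty is the subject of function-space methods. These use strong variations (Mayne & Polak, 1975), feasible directions (Pytlak & Vinter, 1998), or relaxation and projection (Vasudevan, Gonzalez, Bajcsy, & Sastry, 2012), and their guarantees are asymptotic. Ekeland (1974) obtained an approximate maximum principle for measurable controls. Approximation by piecewise constant controls has been studied for trajectories and reachable sets, to first order (Sager, Bock, & Diehl, 2012) and, for special systems, to higher order (Krastanov & Veliov, 2010; Veliov, 2010). As far as we know, *these results do not determine how many pieces a feasible control needs in order to satisfy Pontryagin's principle to a given tolerance.*

This article answers that question, in the worst case, for smooth problems with general compact control sets. The contributions are as follows.

1. For $C^1$ data and a strictly feasible start, a finite algorithm returns a feasible approximate extremal of the unparameterized problem (Theorem 1). Of the three assumptions of Fu et al., only a Slater point is kept.
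2. Under more smoothness in the state, a Slater margin of at least $\epsilon_{\rm act}$ and fixed state dimension, the control has $O(\epsilon_{\rm act}^{-1}\epsilon_{\rm stat}^{-1/2})$ pieces (Corollary 1). The bound is independent of the dimension and shape of the control set.
3. No method can guarantee a better order on this class (Theorem 2).

For equal tolerances $\epsilon$, the worst case is thus $\Theta(\epsilon^{-3/2})$ pieces. The multipliers can be of size $1/\epsilon$, so a first-order approximation estimate would suggest $\epsilon^{-2}$.

The algorithm adds a concave function of the piece lengths to a penalty function. An oscillation estimate shows that too many short pieces always produce a direction of negative curvature. Several ingredients are borrowed:

- The constraint restriction is that of Mitsos (2011), and the needle steps follow Mayne and Polak (1975).
- Using a feasible start in place of a constraint qualification is known for penalty methods (Lin, Ma, & Xu, 2022).
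- The concave term goes back to Raghavachari (1969). Chen, Xu, and Ye (2010) derive sparsity from second-order conditions for concave penalties.
- Bounding switchings through the second variation is an idea of Agrachev and Gamkrelidze (1990). The phase function in Lemma 3 comes from matrix oscillation theory (Atkinson, 1964).

Section 2 defines the problem and the optimality conditions. Section 3 develops and analyzes the algorithm. Section 4 proves lower bounds through two case studies, and Section 5 concludes.

## 2. Problem statement

With time scaled to $T=[0,1]$, the problem is

$$
\begin{aligned}
\min_{u\in U,\ v(\cdot)}\quad & S(x(1))\\
\text{s.t.}\quad & g_j(x(t))\le0,\qquad t\in T,\quad j=1,\dots,n_g,\\
&\dot x(t)=f(x(t),v(t)),\quad v(t)\in V\quad\text{a.e.},\\
&x(0)=x_0(u).
\end{aligned}\tag{P}
$$

Here $x(t)\in\mathbb R^d$, the control $v$ is measurable, and $U\subset\mathbb R^n$ and $V\subset\mathbb R^{n_v}$ are nonempty and compact. Nothing is assumed convex. The symbol $|\cdot|$ denotes the Euclidean norm, an induced norm, or Lebesgue measure.

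**Assumption 1.** The functions $S$, $g_j$, $x_0$ and $f(\cdot,w)$, $w\in V$, are continuously differentiable on the whole space, and $f,f_x$ are jointly continuous. These functions and their first derivatives are bounded by $L\ge1$. The first derivatives have modulus of continuity $L\omega$, where $\omega$ is continuous, concave and nondecreasing, $\omega(0)=0$, and $\omega(\delta)\ge\delta$.

The next assumption is needed only for the quantitative bounds.

**Assumption 2.** Assumption 1 holds with $\omega(\delta)=\delta$. Each $f(\cdot,w)$ is $C^3$, with second and third derivatives bounded by $L$.

**Remark 1.** If all trajectories stay in a compact set near which the data are $C^1$, multiplying the data by a smooth cutoff gives Assumption 1 without changing the problem. The problem of Fu et al. (2015) is the case in which $V$ is a single point and $u$ is appended to the state with $\dot u=0$.

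Fix $\epsilon_{\rm stat},\epsilon_{\rm act}\in(0,1]$. Given $(u,v)$, finitely many times $t_k\in T$ and multipliers $\lambda_{kj}\ge0$, define the adjoint by

$$
p(t)=\nabla S(x(1))+\sum_{k:\,t_k\ge t}\sum_j\lambda_{kj}\nabla g_j(x(t_k))+\int_t^1f_x(x(t'),v(t'))^\top p(t')\,dt'. \tag{1}
$$

Put $H(t,w)=p(t)\cdot f(x(t),w)$ and $b=Dx_0(u)^\top p(0)$. The regular normal cone $N_U(u)$ consists of the vectors $y$ with $y\cdot(\tilde u-u)\le o(|\tilde u-u|)$ for $\tilde u\in U$.

**Definition 1.** A pair $(u,v)$ with $v$ piecewise constant is a *feasible approximate extremal* if, for some such times and multipliers:

- **(E1)** $g_j(x(t))\le0$ for all $t\in T$ and all $j$;
- **(E2)** $\lambda_{kj}>0$ implies $g_j(x(t_k))\ge-\epsilon_{\rm act}$;
- **(E3)** $\operatorname{dist}(-b,N_U(u))\le\epsilon_{\rm stat}$;
- **(E4)** $H(t,v(t))\le\min_{w\in V}H(t,w)+\epsilon_{\rm stat}$ for all but finitely many $t$.

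The cost multiplier is one, and the residuals are not divided by the size of $\lambda$. Condition (E4) is pointwise in time and global over $V$.

## 3. Algorithm development and analysis

We first construct a merit function that controls feasibility. We then introduce a subproblem that removes short pieces, and finally state and analyze the algorithm. Assumption 1 holds throughout, and $C$ denotes constants that depend only on $L$.

### 3.1. Merit function

Choose a restriction $a\in(0,\epsilon_{\rm act}/2]$, a weight $\Lambda\ge1$, a length $\mu>0$ and an integer $K\ge1$. The nodes $t_k=k/K$, $k=0,\dots,K$, divide $T$ into $K$ *cells*. Set

$$
\gamma=\frac{\epsilon_{\rm stat}}4,\qquad \beta=\frac{\gamma}{4\mu},\qquad q=\max\{2,\ln(n_g(K+1))\},\qquad \Omega(\delta)=\omega(\delta)+\frac{q\delta}{a}.
$$

Concavity gives $\omega(C\delta)\le C\omega(\delta)$ and $\Omega(C\delta)\le C\Omega(\delta)$ for $C\ge1$.

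A control is stored as a list of pieces with values $w_i\in V$ and lengths $\tau_i\in(0,\mu]$, each contained in one cell. Neighboring pieces may have equal values. A piece is *full* if $\tau_i=\mu$ and *free* otherwise.

Let $\zeta_{kj}=g_j(x(t_k))+a$ and $r=\|\zeta_+\|_q$, where the subscript denotes the componentwise positive part. Define

$$
F=S(x(1))+\Lambda\big(\sqrt{a^2+r^2}-a\big),\qquad W=F+\frac\beta2\sum_i\tau_i(\mu-\tau_i). \tag{2}
$$

Since $\sum_i\tau_i=1$, we have $-L\le F\le W\le F+\gamma/8$. The multipliers attached to $(u,v)$ are

$$
\lambda_{kj}=\frac{\Lambda r}{\sqrt{a^2+r^2}}\left(\frac{(\zeta_{kj})_+}{r}\right)^{q-1}, \tag{3}
$$

with $\lambda=0$ if $r=0$. For a function $\xi:T\to\mathbb R^d$, write

$$
\ell(\xi)=\nabla S(x(1))\cdot\xi(1)+\sum_{k,j}\lambda_{kj}\nabla g_j(x(t_k))\cdot\xi(t_k).
$$

Primes below refer to a second pair $(u',v')$.

**Lemma 1.** *The multipliers satisfy*

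$$
\frac{\Lambda r}{\sqrt{a^2+r^2}}\le\|\lambda\|_1\le3\Lambda, \tag{4}
$$

*and $|p|\le C\Lambda$. If $|x'(t_k)-x(t_k)|\le\delta$ for all $k$, then*

$$
F'-F\le\ell(x'-x)+C\Lambda\delta\,\Omega(\delta). \tag{5}
$$

**Proof.** The choice of $q$ gives $(n_g(K+1))^{1/q}\le3$. For $r>0$, the vector $z=\zeta_+/r$ has $\|z\|_q=1$. Hence $1\le\sum z_{kj}^{q-1}\le3$, the upper bound by Hölder's inequality. This proves (4), and Gronwall's inequality in (1) bounds $p$.

For $q\ge2$, the function $Q=\|\cdot\|_q^2$ satisfies

$$
Q(y+\Delta)\le Q(y)+\nabla Q(y)\cdot\Delta+(q-1)Q(\Delta)
$$

(Dümbgen, van de Geer, Veraar, & Wellner, 2010). Take $y=\zeta_+$ and $\Delta=\zeta'-\zeta$, and note that $r'\le\|\zeta_++\Delta\|_q$. Concavity of the square root then yields

$$
\Lambda\big(\sqrt{a^2+r'^2}-\sqrt{a^2+r^2}\big)\le\lambda\cdot\Delta+\frac{9\Lambda q}{2a}\|\Delta\|_\infty^2 .
$$

Here $\|\Delta\|_\infty\le L\delta$. Linearizing $S$ or any $g_j$ causes an error of at most $L\delta\omega(\delta)$. Together with (4), this gives (5). □

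**Lemma 2.** *Let $|u'-u|+|\{v'\ne v\}|\le\delta$. Then $|x'-x|\le C\delta$ on $T$, and*

$$
F'-F\le b\cdot(u'-u)+\int_0^1\big[H(t,v'(t))-H(t,v(t))\big]dt+C\Lambda\delta\,\Omega(\delta). \tag{6}
$$

*If $H'$ and $b'$ are formed along $(u',v')$ with the multipliers of $(u,v)$, then*

$$
|H'(t,w)-H(t,w)|+|b'-b|\le C\Lambda\omega(\delta)\qquad(t\in T,\ w\in V). \tag{7}
$$

**Proof.** The first claim follows from Gronwall's inequality. Let $\xi$ solve

$$
\dot\xi=f_x(x,v)\xi+f(x,v')-f(x,v),\qquad \xi(0)=Dx_0(u)(u'-u).
$$

The error $e=x'-x-\xi$ satisfies $|e(0)|\le L\delta\omega(\delta)$ and

$$
\dot e=f_x(x,v)e+\big[f(x',v')-f(x,v')-f_x(x,v)(x'-x)\big].
$$

The bracket has norm at most $C\delta\omega(\delta)$ where $v'=v$, and at most $C\delta$ elsewhere. Therefore $|e|\le C\delta\omega(\delta)$.

Between nodes, the derivative of $p\cdot\xi$ is $H(t,v')-H(t,v)$. Integrating it and accounting for the jumps in (1) shows that $\ell(\xi)$ equals the first two terms on the right of (6). Lemma 1 now gives (6).

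Subtracting the two adjoint equations gives

$$
|p'(t)-p(t)|\le C\Lambda\omega(\delta)+L\int_t^1|p'-p|.
$$

Thus $|p'-p|\le C\Lambda\omega(\delta)$, and (7) follows. □

### 3.2. Switching-time subproblem

The bound on the number of pieces rests on the following matrix estimate. It requires no relation between vectors with consecutive indices, which is why $V$ can be arbitrary.

**Lemma 3.** *Let $\psi_i,\varphi_i\in\mathbb R^D$, $i=1,\dots,m$, have norm at most one. Let $M$ be the symmetric matrix with $M_{ij}=\psi_i\cdot\varphi_j$ for $j\le i$. If $\kappa>0$ and $m\arctan\kappa\ge\pi D$, then some $s\ne0$ satisfies*

$$
\sum_is_i\varphi_i=0,\qquad s^\top Ms\le\kappa|s|^2 .
$$

**Proof.** Suppose not, and put $\xi_i=\sum_{j\le i}s_j\varphi_j$. The form $s^\top Ms-\kappa|s|^2$ is then positive at every $s\neq0$ with $\xi_m=0$. By compactness of the unit sphere, adding $R|\xi_m|^2$ with $R$ large makes it positive definite on $\mathbb R^m$. With $P_m=RI$, the resulting form is the case $i=m$ of

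$$
Q_i(s_1,\dots,s_i)=\sum_{l\le i}\big[2s_l\,\psi_l\cdot\xi_{l-1}+s_l^2(\psi_l\cdot\varphi_l-\kappa)\big]+\xi_i^\top P_i\xi_i .
$$

We eliminate the variables backward. Suppose that $Q_i$ is positive definite, and set

$$
e_i=\psi_i+P_i\varphi_i,\qquad \nu_i=e_i\cdot\varphi_i-\kappa .
$$

The terms of $Q_i$ that contain $s_i$ are $2s_i\,e_i\cdot\xi_{i-1}+\nu_is_i^2$. Hence $\nu_i>0$, and in particular $e_i\ne0$. Minimizing over $s_i$ leaves the positive definite form $Q_{i-1}$, with

$$
P_{i-1}=P_i-e_ie_i^\top/\nu_i .
$$

This defines symmetric matrices $P_m,\dots,P_0$.

For symmetric $P$, let $\Theta(P)=\operatorname{tr}\arctan P\in(-\pi D/2,\pi D/2)$. This is a continuous argument of $\det(I+\mathrm iP)$. We show that each elimination lowers $\Theta$ by at least $\arctan\kappa$.

Fix $i$, drop that index, and put $G=(I+P^2)^{-1}$. Since $(I+\mathrm iP)^{-1}=G(I-\mathrm iP)$, the rank-one determinant formula gives

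$$
\frac{\det\big(I+\mathrm i(P-z\,ee^\top/\nu)\big)}{\det(I+\mathrm iP)}
=1-\frac z\nu\big(e^\top GPe+\mathrm i\,e^\top Ge\big),\qquad 0\le z\le1 .
$$

For $z>0$, this number lies in the open lower half-plane. Therefore $\vartheta=\Theta(P_i)-\Theta(P_{i-1})$ belongs to $(0,\pi)$. Using $e=\psi+P\varphi$ and $I-GP^2=G$, we obtain

$$
\cot\vartheta=\frac{\nu-e^\top GPe}{e^\top Ge}=\frac{e^\top G(\varphi-P\psi)-\kappa}{e^\top Ge}.
$$

Both $G^{1/2}$ and $G^{1/2}P$ have norm at most one. With $y=|G^{1/2}e|>0$, it follows that

$$
\cot\vartheta\le\frac{2y-\kappa}{y^2}\le\frac1\kappa .
$$

Thus $\vartheta\ge\arctan\kappa$. Summing over $i$ gives $m\arctan\kappa\le\Theta(P_m)-\Theta(P_0)<\pi D$, a contradiction. □

Now let Assumption 2 hold. Select $m$ free pieces in one cell $[t_k,t_{k+1}]$, numbered chronologically, with lengths $\tau\in\mathbb R^m$. Let $Y(\tau)$ be the state reached from $x(t_k)$ after all pieces of this cell, the other lengths being fixed. Freeze $\bar p=p(t_{k+1})$ and let $M=\nabla^2(\bar p\cdot Y)(\tau)$. The switching-time subproblem is the eigenvalue problem

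$$
\min_{s\ne0}\ \frac{s^\top Ms}{|s|^2}\qquad\text{s.t.}\qquad \sum_is_i=0,\quad DY(\tau)s=0. \tag{STP}
$$

Scale a solution so that $\|s\|_1=1$ and $s\cdot\tau\ge0$. Given $\rho>0$, the *exchange step* replaces $\tau$ by $\tau+\sigma s$, where $\sigma$ is the largest number in $(0,\rho]$ that keeps all lengths in $[0,\mu]$. Pieces of length zero are deleted. The length of the cell does not change.

**Lemma 4.** *Let Assumption 2 hold, let $c>0$ be sufficiently small in terms of $L$, and suppose that*

$$
m=\left\lceil\frac{\pi(d+1)}{\arctan(c\beta/\Lambda)}\right\rceil,\qquad 0<\rho\le1,\qquad \rho+\frac{q\rho^2}{a}\le\frac{c\beta}{\Lambda m}. \tag{8}
$$

*Then (STP) is feasible, and the exchange step gives $W'\le W-\beta\sigma^2/(8m)$.*

**Proof.** *Structure of the Hessian:* Let $y_i$ be the state at the end of selected piece $i$, and let $Z_i$ be the transition map through the remaining pieces of the cell. Then $Y=Z_i(y_i)$, and $Z_i$ does not depend on $\tau_1,\dots,\tau_i$. Let $X_i$ and $X$ be the derivatives of $y_i$ and $Y$ with respect to $x(t_k)$. With $\varphi_i=X_i^{-1}f(y_i,w_i)$, the chain rule gives

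$$
\frac{\partial Y}{\partial\tau_i}=DZ_i(y_i)f(y_i,w_i)=X\varphi_i,\qquad \frac{\partial y_i}{\partial\tau_j}=X_i\varphi_j\quad(j\le i). \tag{9}
$$

Put $\chi_i(y)=\bar p\cdot DZ_i(y)f(y,w_i)$ and $\psi_i=X_i^\top\nabla\chi_i(y_i)$. Then (9) gives $M_{ij}=\psi_i\cdot\varphi_j$ for all $j\le i$, including the diagonal.

By Gronwall's inequality, transition maps over total time at most one have their first three state derivatives, and the inverse of the first, bounded by $C$. These bounds do not depend on the number of pieces. Hence $|\varphi_i|\le C$ and $|\psi_i|\le C\Lambda$.

Apply Lemma 3 in dimension $d+1$ to $(\psi_i,0)/(C\Lambda)$ and $(\varphi_i,1)/C$, with $\kappa=c\beta/\Lambda$. By (9), the resulting vector is feasible in (STP), and its objective value is at most $Cc\beta$. For small $c$, the solution of (STP) therefore satisfies

$$
s^\top Ms\le\tfrac12\beta|s|^2. \tag{10}
$$

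*Change of $F$:* Differentiate (9) further, taking the indices in nonincreasing order. Every partial derivative of $Y$ of order at most three is a sum of boundedly many products of $f$, its state derivatives up to order two, and state derivatives of transition maps up to order three. It is thus bounded by $C$ on the segment from $\tau$ to $\tau+\sigma s$.

Let $\Delta=Y(\tau+\sigma s)-Y(\tau)$. Since $DY(\tau)s=0$ and $\|s\|_1=1$, Taylor's formula and (10) give

$$
|\Delta|\le C\sigma^2,\qquad \bar p\cdot\Delta\le\tfrac14\beta\sigma^2|s|^2+C\Lambda\sigma^3 .
$$

The states at $t_0,\dots,t_k$ are unchanged, and so is the control after $t_{k+1}$. On $[t_{k+1},1]$, the difference $x'-x$ has norm at most $C\sigma^2$. It lies within $C\sigma^4$ of the solution of $\dot\xi=f_x(x,v)\xi$, $\xi(t_{k+1})=\Delta$. The adjoint identity used in Lemma 2 gives $\ell(x'-x)\le\bar p\cdot\Delta+C\Lambda\sigma^4$. By (5) and (8),

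$$
F'-F\le\tfrac14\beta\sigma^2|s|^2+C\Lambda\sigma^2\Big(\rho+\frac{q\rho^2}a\Big)\le\tfrac14\beta\sigma^2|s|^2+\frac{Cc\beta\sigma^2}{m}.
$$

*Change of $W$:* Because $\sum_is_i=0$, the concave term in (2) changes by

$$
-\beta\sigma\,s\cdot\tau-\tfrac12\beta\sigma^2|s|^2\le-\tfrac12\beta\sigma^2|s|^2 .
$$

Add the two estimates, use $|s|^2\ge1/m$, and take $Cc\le1/8$. □

### 3.3. Local optimization algorithm with guaranteed feasibility

Algorithm 1 combines exchange steps with needle variations. At an endpoint of a piece, $H$ denotes the limit from inside that piece. The choice $m=\infty$ switches the exchange steps off.

---

**Algorithm 1** Local optimization of (P).

**Input:** $u\in U$; a control $v$ with $N_0$ constant pieces; tolerances $\epsilon_{\rm stat},\epsilon_{\rm act}$; positive parameters $a,\Lambda,K,\mu,\theta,\rho,m$.

Cut $v$ at the nodes. Divide each resulting interval into full pieces and at most one free piece.

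**Repeat:**

- Compute $x$, the multipliers (3), and $p,H,b$.
- **If** a cell contains at least $m$ free pieces, perform an exchange step on $m$ of them. (Case I)
- **Else**
  - Let $u'$ minimize $b\cdot(\tilde u-u)+(\gamma/\theta)|\tilde u-u|^2$ over $\tilde u\in U$ with $|\tilde u-u|\le\theta$.
  - Call a piece $J$ with value $w_J$ *deficient* if $H(t_J,w_J)>\min_{w\in V}H(t_J,w)+\gamma$ at one of its endpoints $t_J$. Choose such an endpoint and a minimizer $w_J^*$ there.
  - Form a set $E$ by collecting whole deficient pieces until none remains or $|E|=\theta$. If the next piece would make $|E|>\theta$, split it and collect only the part adjacent to $t_J$ that makes $|E|=\theta$.
  - Set $v'=w_J^*$ on each $E\cap J$, and $v'=v$ elsewhere.
  - **If** $|u'-u|=\theta$ or $|E|=\theta$, set $(u,v)\leftarrow(u',v')$. (Case II)
  - **Else terminate** with $(u',v')$ and the current $\lambda$. (Case III)

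---

Apart from integration, the subproblems are a symmetric eigenvalue problem, a projection onto the intersection of $U$ with a ball, and minimization of $H(t,\cdot)$ at finitely many times. All of these operations are taken to be exact.

**Assumption 3.** The starting pair satisfies $g_j(x(t))\le-\epsilon^s$ for all $t\in T$ and all $j$, with a known $\epsilon^s>0$.

**Theorem 1.** *Let Assumption 1 hold. There is $c\in(0,1]$, depending only on $L$, with the following property. Let $0<a\le\epsilon_{\rm act}/2$, $\Lambda\ge1$, and*

$$
\frac1K\le ca,\qquad \mu\,\omega(\mu)\le\frac{c\,\epsilon_{\rm stat}}\Lambda,\qquad \Omega(\theta)\le\frac{c\,\epsilon_{\rm stat}}\Lambda. \tag{11}
$$

*Suppose either that $m=\infty$, or that Assumption 2 and (8) hold.*

*(i) From any starting pair, Algorithm 1 terminates finitely. Its output satisfies (E2)–(E4), and $\|\lambda\|_1\le3\Lambda$.*

*(ii) The output satisfies $g_j(x(t))\le-a/4$ for all $t\in T$ and all $j$, and so is a feasible approximate extremal, in each of two situations:*

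- *(A) Assumption 3 holds, $a\le\epsilon^s$ and $\Lambda\ge30L/a$;*
- *(B) the returned multipliers satisfy $\|\lambda\|_1\le\Lambda/3$.*

*(iii) If $m<\infty$, the returned control has at most $1/\mu+K(m-1)$ pieces.*

**Proof.** The constants $C$ in this proof do not depend on $c$, which is chosen last. Note that (11) implies $\theta\le ca$.

Inside a piece $J$,

$$
\frac{d}{dt}H(t,w)=p\cdot\big[f_x(x,w)f(x,w_J)-f_x(x,w_J)f(x,w)\big]. \tag{12}
$$

Uniformly in $w$, this derivative is bounded by $C\Lambda$ and varies by at most $C\Lambda\omega(\mu)$ over $J$.

*Descent in Case II:* Comparison with $\tilde u=u$ gives $b\cdot(u'-u)\le-(\gamma/\theta)|u'-u|^2$. Every point of $E\cap J$ is within $\theta$ of $t_J$. By (12), the integral in (6) is therefore at most $-\gamma|E|+C\Lambda\theta^2$. Since $|u'-u|=\theta$ or $|E|=\theta$, Lemma 2 with $\delta=2\theta$ gives

$$
F'-F\le-\gamma\theta+C\Lambda\theta\,\Omega(\theta).
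$$

At most one piece is split, into lengths $\tau'\le\theta$ and $\tau''\le\mu$. This raises the concave term in (2) by $\beta\tau'\tau''\le\gamma\theta/4$. By (11), for small $c$,

$$
W'\le W-\gamma\theta/2. \tag{13}
$$

*Finiteness of Cases I and II:* Let $W_0$ be the initial value of $W$, and put $B=W_0+L$. By Lemma 4 and (13), $W$ never increases, and its total decrease is at most $B$. Hence Case II occurs at most $2B/(\gamma\theta)$ times. Case I with $\sigma=\rho$ occurs at most $8mB/(\beta\rho^2)$ times.

In Case I with $\sigma<\rho$, a free piece disappears or becomes full. Initially there are at most $N_0+K$ free pieces. Case I never increases their number, and Case II increases it by at most two. The total number of iterations is therefore at most

$$
1+N_0+K+\frac{6B}{\gamma\theta}+\frac{8mB}{\beta\rho^2}, \tag{14}
$$

where the last term is omitted if $m=\infty$.

*Optimality conditions in Case III:* Let $(u,v)$ be the last iterate and $(u',v')$ the output. Lemma 2 applies with $\delta=2\theta$, and (4) gives the bound on $\lambda$.

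If $\lambda_{kj}>0$, then $g_j(x(t_k))>-a$. Thus $g_j(x'(t_k))\ge-a-C\theta\ge-2a$ for small $c$, which proves (E2).

Since $|u'-u|<\theta$, the point $u'$ is a local minimizer over $U$ of the quadratic that defines it. Hence $-b-(2\gamma/\theta)(u'-u)\in N_U(u')$. By (7) and (11),

$$
\operatorname{dist}(-b',N_U(u'))\le2\gamma+Cc\,\epsilon_{\rm stat}\le\epsilon_{\rm stat}.
$$

This proves (E3).

Since $|E|<\theta$, every deficient piece is shorter than $\theta$ and has been replaced entirely. On such a piece, (12) gives $H(t,w_J^*)-H(t,w)\le C\Lambda\theta$ for every $w\in V$.

On any other piece, $H(t,w_J)-H(t,w)$ is at most $\gamma$ at both endpoints. Its derivative varies by at most $C\Lambda\omega(\mu)$, so it exceeds its chord by at most $C\Lambda\mu\omega(\mu)$. Combining both cases with (7), we obtain inside every piece

$$
H'(t,v'(t))-\min_{w\in V}H'(t,w)\le\gamma+C\Lambda\big(\mu\omega(\mu)+\omega(\theta)\big)\le\epsilon_{\rm stat}.
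$$

This proves (E4) and completes (i).

*Feasibility:* We first show that $r\le a/2$ at the last iterate. In situation (A), the initial value of $r$ is zero, so $W_0\le L+\gamma/8$ and $B\le3L$. As $W$ never increases,

$$
\sqrt{a^2+r^2}\le a+3L/\Lambda\le1.1\,a,
$$

which gives $r<a/2$. In situation (B), (4) gives $r/\sqrt{a^2+r^2}\le1/3$, and again $r<a/2$.

It follows that $g_j(x(t_k))\le-a/2$ at every node. The function $t\mapsto g_j(x(t))$ is $L^2$-Lipschitz. For every $t\in T$ and small $c$, therefore,

$$
g_j(x'(t))\le-\frac a2+\frac{L^2}K+C\theta\le-\frac a4 .
$$

*Number of pieces:* At the last iterate, each cell has at most $m-1$ free pieces. There are at most $1/\mu$ full pieces in total, and Case III splits no piece. This proves (iii). □

**Corollary 1.** *Under Assumptions 1 and 2, let $0<a\le\epsilon_{\rm act}/2$ and $\Lambda\ge1$. Take*

$$
K=\lceil1/(ca)\rceil,\qquad \mu=\sqrt{\frac{c\,a\,\epsilon_{\rm stat}}{d\Lambda}},
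$$

*$m$ as in (8), and the largest $\theta,\rho$ allowed by (11) and (8). Then the number $N$ of returned pieces satisfies*

$$
N\le C\left(\sqrt{\frac{d\Lambda}{a\,\epsilon_{\rm stat}}}+\frac da\right). \tag{15}
$$

*If Assumption 3 also holds, choose $a=\min\{\epsilon^s,\epsilon_{\rm act}/2\}$ and $\Lambda=30L/a$. The output is then a feasible approximate extremal with*

$$
N\le\frac Ca\left(\sqrt{\frac d{\epsilon_{\rm stat}}}+d\right). \tag{16}
$$

*For fixed $L$ and $d$, it is found in $O\big(N_0+q\,a^{-2}\epsilon_{\rm stat}^{-2}+a\,\epsilon_{\rm stat}^{-3}\big)$ iterations.*

**Proof.** These choices satisfy (11). Since $\arctan y\ge(\pi/4)\min\{1,y\}$ for $y>0$, and $\beta=\epsilon_{\rm stat}/(16\mu)$,

$$
m-1\le4(d+1)\Big(1+\frac{16\Lambda\mu}{c\,\epsilon_{\rm stat}}\Big).
$$

Theorem 1(iii) now gives (15). Substituting $\Lambda=30L/a$ gives (16), and situation (A) gives feasibility. In this situation $B\le3L$. Up to factors depending on $L$ and $d$,

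$$
\theta\asymp\frac{a^2\epsilon_{\rm stat}}q,\qquad \beta\asymp\frac{\sqrt{\epsilon_{\rm stat}}}a,\qquad m\asymp\epsilon_{\rm stat}^{-1/2},\qquad \rho^2\asymp\min\Big\{\epsilon_{\rm stat}^2,\frac{a\,\epsilon_{\rm stat}}q\Big\}.
$$

Inserting these in (14) gives the iteration bound. □

**Remark 2.** Theorem 1 with $m=\infty$ covers the setting of Fu et al. (2015). Under the embedding of Remark 1, $b$ is the gradient with respect to $u$ of $S+\sum_k\lambda_kg(x(t_k))$. Carathéodory's theorem for cones reduces the number of positive multipliers to at most $n$ without changing $b$. At interior points of $U$, (E1)–(E3) then become their termination test. At boundary points, (E3) includes the normal cone, which their test omits.

Their Slater and solver assumptions also supply the start required by Assumption 3. Call their solver with a restriction $\epsilon_g$ no larger than their Slater margin, on a time grid of mesh at most $\epsilon_g/(2L^2)$. The returned point has margin $\epsilon_g/2$ on all of $T$. Neither approximate stationarity of the Slater point nor boundedness of the multipliers is used.

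**Remark 3.** Under Assumptions 1 and 3, finite termination does not require knowing $L$ or $\omega$ if (E1)–(E4) can be checked afterward. Fix $a=\min\{\epsilon^s,\epsilon_{\rm act}/2\}$, enumerate the pairs $(\Lambda,K)$ of positive integers, and run the algorithm with $m=\infty$ and $\mu=\theta=1/K$. Abandon a run if (13) fails or its output fails the check. Every run is finite, and some pair satisfies (11) and (A).

## 4. Analytical case studies

This section shows that the order in (16) is optimal, and that so is the order in (15) for bounded $\Lambda$ and equal tolerances. The lower bounds apply to every feasible approximate extremal, whatever its switching times and multiplier times, and however it is computed.

### 4.1. Sharpness without a constraint qualification

Let $\alpha=\epsilon_{\rm act}\le1/16$. The state is $(y,x_3,x_4)$ with $y\in\mathbb R^2$. The control is $v=(v_0,w)\in[0,\pi]\times[-1,1]^2$, and $U=[-3,1]$. Consider

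$$
\begin{aligned}
\min\quad&x_4(1)\\
\text{s.t.}\quad&\dot y=(\cos v_0,\sin v_0),&&y(0)=0,\\
&\dot x_3=1+\alpha|w|^2-y\cdot w,&&x_3(0)=-1-\alpha u,\\
&\dot x_4=0,&&x_4(0)=u,\\
&\pm y_1-2\alpha\le0,\quad\pm y_2-2\alpha\le0,\quad x_3\le0&&\text{on }T .
\end{aligned}\tag{17}
$$

All trajectories lie in a ball independent of $\alpha$. After a cutoff, Assumptions 1 and 2 hold with an absolute constant $L$. Assumption 3 holds with $\epsilon^s=\alpha$: take $u=1$ and $w=0$, and let $v_0$ alternate between $0$ and $\pi$ on intervals of length $\alpha$. Corollary 1 thus gives a feasible approximate extremal with $O(\epsilon_{\rm act}^{-1}\epsilon_{\rm stat}^{-1/2})$ pieces.

**Theorem 2.** *If $\epsilon_{\rm act}\le1/16$ and $\epsilon_{\rm stat}\le1/2$, every feasible approximate extremal of (17) has at least*

$$
\frac{1}{12\,\epsilon_{\rm act}\sqrt{\epsilon_{\rm stat}}}
$$

*pieces.*

**Proof.** Along a feasible trajectory, $y/(2\alpha)\in[-1,1]^2$ and

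$$
\alpha|w|^2-y\cdot w=\alpha\Big|w-\frac y{2\alpha}\Big|^2-\frac{|y|^2}{4\alpha}\in[-2\alpha,6\alpha]. \tag{18}
$$

Hence $0\ge x_3(1)\ge-\alpha u-2\alpha$, so $u\ge-2$ and $N_U(u)\subset[0,\infty)$. Since $b=1-\alpha p_3(0)$, condition (E3) gives $\alpha p_3(0)\ge1-\epsilon_{\rm stat}\ge1/2$.

For $t\le1/2$, (18) gives $x_3(t)\le-1/2+5\alpha<-\alpha$. By (E2), the last constraint carries no multiplier at these times. The vector field does not depend on $x_3$, so $p_3(t)=p_3(0)\ge1/(2\alpha)$ on $[0,1/2]$.

Apply (E4) with the comparison value $(v_0(t),y(t)/(2\alpha))$. By (18), for all but finitely many $t\le1/2$,

$$
|y(t)-2\alpha w(t)|\le2\alpha\sqrt{2\epsilon_{\rm stat}} .
$$

On a constant piece, $w$ is fixed and $y$ moves along a straight line at unit speed. The part of the piece in $[0,1/2]$ therefore has length at most $4\alpha\sqrt{2\epsilon_{\rm stat}}$. Covering $[0,1/2]$ takes at least $1/(8\alpha\sqrt{2\epsilon_{\rm stat}})$ pieces, and $8\sqrt2<12$. □

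### 4.2. Effect of bounded multipliers

Let both tolerances equal $\epsilon$, and let Assumptions 1 and 2 hold. Suppose that (E2)–(E4) force $\|\lambda\|_1\le\Lambda_*$, with $\Lambda_*\ge1$ independent of $\epsilon$. Take $\Lambda=3\Lambda_*$ and $a=\epsilon/2$. Situation (B) and (15) then give, from any start, a feasible approximate extremal with $O(1/\epsilon)$ pieces.

A single linear problem shows that this order is optimal too:

$$
\min\ x_2(1)\quad\text{s.t.}\quad \dot x_1=v\in\{-1,1\},\quad \dot x_2=-x_1,\quad x(0)=(-\tfrac12,0),\quad x_1\le0\ \text{on }T. \tag{19}
$$

**Proposition 1.** *For (19) with $\epsilon<1/2$, conditions (E2) and (E4) imply $\|\lambda\|_1\le2$. Every feasible approximate extremal has at least $1/(8\epsilon)$ pieces.*

**Proof.** Here $p_2=1$ and $p_1(t)=\sum_{t_k\ge t}\lambda_k-(1-t)$. Up to finitely many times, (E4) says that $p_1\le\epsilon/2$ where $v=1$, and $p_1\ge-\epsilon/2$ where $v=-1$.

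If $\lambda\ne0$, then (E2) forces $x_1$ to rise before the first time with a positive multiplier. So $v=1$ on an interval there, which gives $\|\lambda\|_1-1\le\epsilon/2$.

Now assume (E1) as well. Suppose that a maximal interval $(t',t'')$ with $v=-1$ is longer than $2\epsilon$. Then $x_1<-\epsilon$ on $(t'+\epsilon,t'']$, so no positive multiplier lies there. On this interval $p_1$ has slope one and starts at a value of at least $-\epsilon/2$. Thus $p_1(t'')>\epsilon/2$, and $p_1$ is continuous at $t''$.

If $t''=1$, this contradicts $p_1(1)=0$. Otherwise it contradicts $v=1$ just after $t''$. Hence every interval with $v=-1$ has length at most $2\epsilon$. The constraint $x_1(1)\le0$ requires $v=-1$ for a total time of at least $1/4$, which proves the claim. □

## 5. Conclusions and future work

Given a strictly feasible start and $C^1$ data, finite termination with guaranteed satisfaction of path constraints requires neither a fixed control parameterization nor bounded multipliers. The returned control satisfies an approximate Pontryagin principle for the original problem. Under Assumption 2, with fixed state dimension and a Slater margin of at least $\epsilon_{\rm act}$, the worst-case number of pieces is $\Theta(\epsilon_{\rm act}^{-1}\epsilon_{\rm stat}^{-1/2})$.

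Optimality is claimed only for the dependence of the number of pieces on the tolerances. The iteration bound and the dependence on $d$ may be improvable. The instance in Theorem 2 varies with $\epsilon_{\rm act}$, and we have not determined whether a single problem attains the same rate for all tolerances. Path constraints that contain $v(t)$ explicitly, inexact integration and a numerical evaluation are left for future work.
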